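# The Accuracy Cost of a Minimum Inter-Event Time in Distributed Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a network can estimate the state of a linear time-invariant (LTI) system when successive transmissions of each node, or along each directed edge, must be at least $\tau$ apart. The system is jointly detectable, the graph is strongly connected, bounded disturbances act on all state and output components, and messages may have any size. The least worst-case ultimate error over all deterministic causal protocols, event-triggered or not, is characterized up to factors that depend on the system and its sensors but not on $\tau$. A periodic linear observer attains this order. If the largest real part $\alpha$ of a locally undetectable mode is positive, the optimal error grows exponentially in $\tau$. The exponent is at most $\alpha\kappa$, where $\kappa$ depends only on the graph and the triggering architecture, with equality when removing any agent leaves an undetectable mode of real part $\alpha$. For node-based triggering, $1\le\kappa\le3$, and the value $3$ occurs on a tree with 13 nodes. For edge-based triggering on an undirected graph of strength $\sigma$, we prove $1/\sigma\le\kappa\le1/\lfloor\sigma\rfloor$.

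**Keywords:** Distributed observers, event-triggered communication, minimum inter-event times (MIETs), performance limits, spanning tree packing.

## 1 Introduction

A distributed observer lets every agent of a network reconstruct the state of a system that no agent can observe alone. With persistent communication over a strongly connected graph, joint detectability suffices, and several designs are available [2–5].

Event-triggering replaces persistent communication by transmissions at state-dependent times. An implementable mechanism needs a positive minimum inter-event time (MIET), and such guarantees are known for stabilization [6], consensus [7] and several estimation problems [8, 9]. Liu, Li and Li [1] recently obtained them for distributed observers on undirected graphs. Their dynamic mechanisms, one node-based and one edge-based, give exponential convergence and an explicit MIET without an imposed waiting time.

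These results concern particular designs. They do not say how large the MIET could be. Convergence alone sets no limit: Mitra et al. [10] showed, in discrete time, that a disturbance-free system can be tracked even when the gaps between communications grow without bound. They also observed that this can fail under disturbances. *The underlying question is therefore how much accuracy must be given up for a prescribed MIET, and whether the answer differs between node-based and edge-based triggering.*

Earlier comparisons with periodic sampling do not settle this. For a scalar stochastic loop, event-triggering reduces the variance [11]. For a single loop, it cannot improve the optimal periodic $\ell_2$ gain while transmitting less often [12]. The comparison in [13] treats one particular event-based method. Information freshness in networks has been studied for schedules fixed in advance [14, 15]. An event-triggered protocol, however, can adapt its schedule to the disturbance, encode data in event times [16], and inform a neighbor by staying silent [17, 18]. *We know of no earlier matching bounds for distributed observers under an MIET constraint that allow for all of these possibilities.*

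This paper provides such bounds for the worst-case ultimate error of deterministic protocols, in the model of Section 2.3. The contributions are as follows.

1. For every jointly detectable system and strongly connected graph, the optimal error at MIET $\tau$ is determined up to factors independent of $\tau$. A periodic linear observer attains this order (Theorems 1 and 2). The optimal error is bounded, polynomial or exponential in $\tau$, and the degree or exponent is identified (Theorem 3).
2. Let $\alpha>0$ be the largest real part of a locally undetectable mode. With node-based triggering, the exponent is at most $3\alpha$ on networks of any size, and the factor $3$ cannot be lowered (Theorem 4).
3. With edge-based triggering on an undirected graph of strength $\sigma$, the largest exponent among systems with a given $\alpha$ lies between $\alpha/\sigma$ and $\alpha/\lfloor\sigma\rfloor$. Bounds for directed graphs are also given (Theorem 5). In particular, there is a system on a 13-node tree whose optimal error has order $e^{\alpha\tau}$ with edge-based triggering and $e^{3\alpha\tau}$ with node-based triggering.

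Section 2 sets up the problem, and Section 3 proves the general bounds. Sections 4 and 5 treat the two architectures. Section 6 gives examples, and Section 7 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Notation

Norms are Euclidean or induced by the Euclidean norm. The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on the matrices $A,H_1,\dots,H_N$ introduced below, and not on $\tau$, the graph or the protocol. We write $f\asymp g$ if $cg\le f\le Cg$. A *window* is a closed bounded subinterval of $[0,\infty)$.

### 2.2 Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected directed graph without loops, with $\mathcal V=\{1,\dots,N\}$ and $N\ge2$. An undirected edge is regarded as two opposite arcs.

Messages travel on *channels*. In the **node-based** architecture, each agent has one channel, which reaches all its out-neighbors. In the **edge-based** architecture, each arc is a channel, so opposite arcs are triggered separately, as in [1]. In both cases an agent sends on at most $N-1$ channels and listens to at most $N-1$ channels.

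A reception may trigger another transmission at the same time. We therefore use *moments* $(t,r)\in[0,\infty)\times\mathbb N$, ordered lexicographically, where $t$ is the time and $r$ is the round. An *event* is the use of a channel at a moment. A **$\tau$-timetable** is a set of events in which the times of any two events on the same channel differ by at least $\tau$.

A *journey* from $j$ to $i$ is a directed walk from $j$ to $i$ whose arcs are served by events at strictly increasing moments. For a given timetable, define
$$
\mathcal R_i(s,t)=\{i\}\cup\{j:\text{some journey from $j$ to $i$ has all its times in }[s,t]\}.
$$
The window $[s,t]$ is *complete* if $\mathcal R_i(s,t)=\mathcal V$ for every $i$.

Given a spanning tree directed toward a root, an *inward sweep* uses its arcs in successive rounds of a single time, deepest arcs first. This creates a journey from every agent to the root. An *outward sweep*, on a tree directed away from the root, is defined analogously. A sweep uses each channel at most once.

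The *strength* of an undirected graph is
$$
\sigma=\min_{\mathcal P}\frac{e(\mathcal P)}{|\mathcal P|-1}.
$$
Here $\mathcal P$ ranges over partitions of $\mathcal V$ into at least two parts, and $e(\mathcal P)$ counts the undirected edges between different parts. We use two classical results.

- **Tutte [19] and Nash-Williams [20].** An undirected graph has $k$ edge-disjoint spanning trees if and only if $\sigma\ge k$.
- **Edmonds [21].** A directed graph has $k$ arc-disjoint spanning trees directed away from a vertex $o$ if and only if at least $k$ arcs enter every nonempty set not containing $o$.

### 2.3 Problem Formulation

Consider
$$
\dot x=Ax+w,\qquad y_i=H_ix+v_i,\quad i\in\mathcal V, \tag{1}
$$
where $x\in\mathbb R^n$. The pair $(A,H)$, with $H=\mathrm{col}\{H_i\}_{i\in\mathcal V}$, is detectable. Disturbances are *admissible* if they are piecewise continuous and satisfy $\|w(t)\|\le1$ and $\|v_i(t)\|\le1$ for all $t$ and $i$.

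A *protocol* consists of deterministic rules of two kinds.

- At each moment $(t,r)$, agent $i$ decides which of its channels to use and what to send. The decision may depend on $(t,r)$, on $y_i|_{[0,t]}$, and on all messages received at earlier moments, together with their moments and channels.
- Agent $i$ computes $\hat x_i(t)$ from $t$, $y_i|_{[0,t]}$, and the same data on all messages received up to and including time $t$.

Delivery is immediate. Memory, computation and message size are unrestricted, and the rules may use full knowledge of (1), $\mathcal G$ and the disturbance bounds. This covers static, dynamic, time-regularized and periodically checked triggers.

A protocol is **$\tau$-admissible** if, for every $x(0)$ and all admissible disturbances, it has a run whose events form a $\tau$-timetable. If two such runs have the same outputs on $[0,t]$, they have the same transmissions on $[0,t]$. Indeed, at the first moment of disagreement every agent would have the same data in both runs. Runs are thus unique and causal.

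With $\eta_i=\hat x_i-x$, the worst-case ultimate error of a protocol is
$$
J=\sup_{x(0),w,v}\ \limsup_{t\to\infty}\ \max_i\|\eta_i(t)\|,
$$
where the disturbances are admissible. The goal is to determine
$$
J^*(\tau)=\inf\{J:\text{the protocol is $\tau$-admissible}\}.
$$
Throughout, $W=2N\tau$.

### 2.4 Detectability Decomposition

For nonempty $S\subseteq\mathcal V$, let $H_S=\mathrm{col}\{H_j\}_{j\in S}$. Let $\mathcal U_S$ be the undetectable subspace of $(A,H_S)$, that is, the part of its unobservable subspace belonging to eigenvalues with nonnegative real part. It is $A$-invariant and lies in $\ker H_S$. Moreover, $\mathcal U_{\mathcal V}=\{0\}$, and $S'\subseteq S$ implies $\mathcal U_S\subseteq\mathcal U_{S'}$. Define
$$
\varphi_S(r)=\|e^{Ar}|_{\mathcal U_S}\|,\qquad g_S(T)=\int_0^T\varphi_S(r)\,dr,\qquad G(T)=\max_ig_{\{i\}}(T).
$$

If $\mathcal U_S\ne\{0\}$, let $\alpha_S$ be the largest real part of an eigenvalue of $A|_{\mathcal U_S}$. Let $d_S$ be the largest size of a Jordan block of $A|_{\mathcal U_S}$ with that real part. The Jordan form gives
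$$
\varphi_S(r)\asymp(1+r)^{d_S-1}e^{\alpha_Sr},\qquad r\ge0. \tag{2}
$$
If $\mathcal U_S=\{0\}$, set $\varphi_S=0$ and $\alpha_S=d_S=0$. Put $\alpha=\max_i\alpha_{\{i\}}$, so that $\alpha_S\le\alpha$ for all $S$. The identity $e^{AT}=I+A\int_0^Te^{Ar}dr$ and the semigroup property yield
$$
\varphi_S(T)\le1+\|A\|g_S(T),\qquad g_S(T+1)\le e^{\|A\|}\bigl(1+g_S(T)\bigr). \tag{3}
$$

We apply the detectability decomposition used in [1, 5] to every group $S$. It provides a gain $L^S$, with column blocks $L_j^S$ for $j\in S$, such that $F_S=A-L^SH_S$ induces a Hurwitz map on $\mathbb R^n/\mathcal U_S$. Since $F_S=A$ on $\mathcal U_S$, the space $\mathbb R^n$ is the direct sum of $\mathcal U_S$ and the stable subspace of $F_S$. Let $P_S$ be the corresponding projection onto $\mathcal U_S$. For some $\beta>0$ and all $S$,
$$
e^{F_Sr}=e^{Ar}P_S+Q_S(r),\qquad \|Q_S(r)\|\le Ce^{-\beta r},\quad r\ge0, \tag{4}
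$$
where $Q_S(r)=e^{F_Sr}(I-P_S)$.

## 3 Order-Optimal Distributed Observer

Everything in this section holds for both architectures.

### 3.1 Observer Design

At time $t$, agent $i$ can have received measurements taken after time $s$ only from agents in $\mathcal R_i(s,t)$. This suggests assigning to a timetable $\pi$ the cost
$$
\Phi(\pi)=\sup_{i\in\mathcal V,\ 0\le s\le t}g_{\mathcal R_i(s,t)}(t-s). \tag{5}
$$
Let $\Phi^*(\tau)$ be the infimum of $\Phi$ over all $\tau$-timetables. Adding events cannot increase $\Phi$.

**Lemma 1.** *Let $\tau>0$.*

*(i) Every $\tau$-timetable is contained in a $\tau$-timetable for which all windows of length $2(N-1)\tau$ are complete.*

*(ii) For every $\tau$-timetable and every agent $i$, some window of length $\tau/(2N)$ has $\mathcal R_i=\{i\}$. Moreover,*
$$
G\bigl(\tau/(2N)\bigr)\le\Phi^*(\tau)\le G(W). \tag{6}
$$

*(iii) There is a periodic $\tau$-timetable $\pi_\tau$ for which all windows of length $W$ are complete and $\Phi(\pi_\tau)\le C(1+\Phi^*(\tau))$.*

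*Proof.* (i) Enlarge the event times of each channel to a maximal $\tau$-separated subset of $[0,\infty)$. This set meets every interval $(s,s+2\tau)$ with $s\ge0$, since otherwise the midpoint could be added. Any path with at most $N-1$ arcs can therefore be traversed within the stated time.

(ii) Agent $i$ receives at most $N-1$ messages in $[0,\tau)$. Hence one of the $N$ disjoint windows $[k\tau/N,(k+\tfrac12)\tau/N]$, $0\le k<N$, contains no reception. This also proves the first inequality in (6). The second follows from (i) and $g_{\mathcal V}=0$.

(iii) Start with a timetable of cost at most $\Phi^*(\tau)+1$, enlarged as in (i). Put $h=\tau/\lceil\tau\rceil\le\min\{1,\tau\}$. Round every event time up to a multiple of $h$, and renumber the rounds so that the order of events is preserved. The result is a $\tau$-timetable because $\tau$ is a multiple of $h$.

A journey in $[s,t-h]$ becomes a journey in $[s,t]$. Thus all windows of length $W$ are complete. By (3), the new cost is at most $C(1+\Phi^*(\tau))$.

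Each grid time now carries an ordered list of distinct channels, so the timetable is a sequence over a finite alphabet. Some word of length $W/h+1$ occurs at two positions $a<b$. Repeat the letters at positions $a,\dots,b-1$ forever. The events in any window of length at most $W$ of this periodic timetable are a translate of those in a window of the rounded timetable. The MIET, the completeness property and the cost bound are therefore preserved. ∎

The observer transmits according to $\pi_\tau$. To define $\hat x_i(t)$, put $S(s)=\mathcal R_i(s,t)$ and solve
$$
\dot\zeta(s)=A\zeta(s)+\sum_{j\in S(s)}L_j^{S(s)}\bigl(y_j(s)-H_j\zeta(s)\bigr),\qquad \zeta(0)=0, \tag{7}
$$
on $[0,t]$. Set $\hat x_i(t)=\zeta(t)$. In words, agent $i$ runs a Luenberger observer over the past with the sensors whose data have reached it.

This can be implemented with finite-dimensional messages. For every $S\ni j$, agent $j$ runs
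$$
\dot z_j^S=F_Sz_j^S+L_j^Sy_j,\qquad z_j^S(0)=0,
$$
and samples these filters at all event times of $\pi_\tau$. Whenever an agent transmits, it forwards every sample in its possession that is at most $W$ old. The number of these samples is bounded independently of $\tau$.

To see that this suffices, let $(a,b]\subseteq(0,t]$ be a maximal interval on which $S(s)$ equals a fixed set $S$. With $z^S=\sum_{j\in S}z_j^S$,
$$
\zeta(b)=z^S(b)+e^{F_S(b-a)}\bigl(\zeta(a)-z^S(a)\bigr).
$$
Endpoints other than $0$ and $t$ are event times in $[t-W,t]$. Each $j\in S\setminus\{i\}$ has a journey to $i$ in $[b,t]$, which delivers the required samples. If $b=t$ is not an event time, then $S=\{i\}$ and no message is needed. The device of writing a centralized filter as a sum of local filters goes back to Speyer [22].

### 3.2 Convergence Analysis

**Theorem 1.** *Suppose that $\mathcal G$ is strongly connected and $(A,H)$ is detectable. For every $\tau>0$, the periodic linear observer (7) is $\tau$-admissible. If $\|w(t)\|$ and all $\|v_j(t)\|$ are bounded by $\bar w$, then*
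$$
\|\eta_i(t)\|\le C\bigl(1+\Phi^*(\tau)\bigr)\bigl(e^{-\beta(t-W)}\|x(0)\|+\bar w\bigr),\qquad t\ge W.
$$
*In particular, the error converges exponentially when there are no disturbances.*

*Proof.* Admissibility holds by construction. Fix $i$ and $t\ge W$, and put $\tilde\zeta=\zeta-x$. Then
$$
\dot{\tilde\zeta}=F_{S(s)}\tilde\zeta+f,\qquad f=\sum_{j\in S(s)}L_j^{S(s)}v_j-w,\qquad\|f\|\le C\bar w.
$$
Let $s_0=t-W$ and $\rho=e^{-\beta s_0}\|x(0)\|+\bar w$. On $[0,s_0]$ we have $S(s)=\mathcal V$, and $F_{\mathcal V}$ is Hurwitz. Hence $\|\tilde\zeta(s_0)\|\le C\rho$.

The set $S(s)$ shrinks as $s$ increases. Split $(s_0,t]$ into $m\le N$ intervals $(s_{l-1},s_l]$ on which it takes the values $S_1\supset\dots\supset S_m$. Define $b_0=\tilde\zeta(s_0)$ and
$$
b_l=Q_{S_l}(s_l-s_{l-1})b_{l-1}+\int_{s_{l-1}}^{s_l}Q_{S_l}(s_l-s)f(s)\,ds.
$$
By (4) and $m\le N$, every $b_l$ has norm at most $C\rho$.

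A vector in $\mathcal U_{S_l}$ belongs to $\mathcal U_{S_{l'}}$ for all $l'\ge l$. On all later intervals it is therefore propagated by $A$. Induction using (4) gives
$$
\eta_i(t)=b_m+\sum_{l=1}^m\Bigl[e^{A(t-s_{l-1})}P_{S_l}b_{l-1}+\int_{s_{l-1}}^{s_l}e^{A(t-s)}P_{S_l}f(s)\,ds\Bigr].
$$
By (3), the $l$th bracket has norm at most $C\rho\,(1+g_{S_l}(t-s_{l-1}))$. Letting $s\downarrow s_{l-1}$ in (5) shows that $g_{S_l}(t-s_{l-1})\le\Phi(\pi_\tau)$. Lemma 1(iii) now gives the result. ∎

### 3.3 Inter-Event Time Analysis

We next show that no protocol with MIET $\tau$ achieves a smaller order. The first lemma limits what an agent can learn from outside a group when no journey from outside reaches it. Although event times are real numbers, only finitely many cases can be distinguished.

**Lemma 2.** *Let $i\in S\subseteq\mathcal V$ and $0\le t_0<t_1\le t_0+W$. Consider a family of runs of a $\tau$-admissible protocol in which all outputs agree on $[0,t_0]$ and the outputs $y_j$, $j\in S$, agree on $[0,t_1]$. Among the runs with $\mathcal R_i(t_0,t_1)\subseteq S$, the estimate $\hat x_i(t_1)$ takes at most $B=(2N^2)^N$ values.*

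*Proof.* By causality, the transmissions before time $t_0$ are the same in all runs.

In a given run, call agent $j$ *exposed* at a moment $\mu$ if $j\notin S$, or if some journey from outside $S$ to $j$ starts at time $t_0$ or later and ends before $\mu$. An exposed agent stays exposed. Call a transmission in $[t_0,t_1]$ *clean* if its sender is not exposed at that moment. An agent that is not exposed at $\mu$ has received only clean transmissions from time $t_0$ until just before $\mu$.

Let $n_j$ be the number of clean transmissions sent by $j$. We claim that $(n_1,\dots,n_N)$ determines all clean transmissions, including their moments, channels and contents.

Suppose two runs have the same counts but different clean transmissions. Let $\mu$ be the first moment at which their clean transmissions differ. After exchanging the runs if necessary, some agent $j$ makes a clean transmission at $\mu$ in the first run that is not a clean transmission of the second.

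If $j$ were not exposed at $\mu$ in the second run, it would have the same measurements and the same received messages in both runs. It would then make the same clean transmission. So $j$ is exposed at $\mu$ in the second run, and makes no clean transmission from $\mu$ on. Its count is strictly smaller than in the first run. This contradiction proves the claim.

If $\mathcal R_i(t_0,t_1)\subseteq S$, every message received by $i$ in $[t_0,t_1]$ is clean. The counts therefore determine $\hat x_i(t_1)$. Finally, $0\le n_j\le(N-1)(2N+1)<2N^2$, so there are at most $B$ count vectors. ∎

The second lemma constructs a single disturbance under which an accurate protocol must eventually follow a good timetable.

**Lemma 3.** *There is a constant $K$, depending only on $n$ and $N$, with the following property. Suppose a $\tau$-admissible protocol has $J<\gamma$. Let $0<h\le W$, and let $\mathcal F$ be a family of nonempty subsets of $\mathcal V$. For each $S\in\mathcal F$, let $T_S\in[h,W]$ satisfy*
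$$
g_S(T_S)-g_S(T_S-h)\ge K\gamma. \tag{8}
$$
*Then there is a $\tau$-timetable such that*
$$
\mathcal R_i(s,s+T_S+h)\not\subseteq S\qquad\text{for all }s\ge0,\ S\in\mathcal F,\ i\in S. \tag{9}
$$

*Proof.* Set $M=8N^42^NB$ and $K=3n2^NM$.

*Step 1: a family of disturbances.* Fix $S\in\mathcal F$. Let the columns of $U$ be an orthonormal basis of $\mathcal U_S$, and put $Z(r)=U^{\mathrm T}e^{Ar}U$. This matrix is invertible, and
$$
\varphi_S(r)=\|Z(r)\|\le\sum_a\|Z(r)^{\mathrm T}e_a\|,
$$
where the $e_a$ are the standard basis vectors. By (8), some $a$ satisfies $\int_{T_S-h}^{T_S}\|Z(r)^{\mathrm T}e_a\|\,dr\ge K\gamma/n$. Define
$$
u_S(s)=\frac{UZ(T_S-s)^{\mathrm T}e_a}{\|Z(T_S-s)^{\mathrm T}e_a\|},\qquad0\le s<h.
$$
This is a unit vector in $\mathcal U_S$. Taking the inner product with $Ue_a$ shows that
$$
\Bigl\|\int_0^he^{A(T_S-s)}u_S(s)\,ds\Bigr\|\ge K\gamma/n. \tag{10}
$$

Take $x(0)=0$, $v_j=0$, and, for $m=0,1,\dots$,
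$$
w(t)=\frac1{2^NM}\sum_{S\in\mathcal F}\xi_{m,S}\,u_S(t-mh),\qquad mh\le t<(m+1)h,
$$
with symbols $\xi_{m,S}\in\{1,\dots,M\}$. Every such disturbance is admissible.

*Step 2: a symbol is hard to guess.* Say that agent $i\in S$ *guesses* $(m,S)$ if
$$
\mathcal R_i(mh,mh+T_S)\subseteq S\quad\text{and}\quad\|\eta_i(mh+T_S)\|\le\gamma.
$$
Fix all symbols except $\xi_{m,S}$. Changing this symbol changes $x$ by a function that vanishes on $[0,mh]$ and takes values in $\mathcal U_S\subseteq\ker H_S$. Lemma 2 therefore applies to the $M$ resulting runs.

By (10), the $M$ values of $x(mh+T_S)$ are at least $3\gamma$ apart. Any estimate is within $\gamma$ of at most one of them. Hence $i$ guesses $(m,S)$ for at most $B$ values of $\xi_{m,S}$.

*Step 3: few symbols need to be tested.* Put $D=\lceil W/h\rceil$. Block $b$ consists of the indices $bD,\dots,(b+1)D-1$ and their symbols. Call an index $m$ *active* if it is a multiple of $D$, or if some event has its time in $[(m-1)h,mh)$. Whether $m$ is active depends only on symbols with smaller index. Since $(D-1)h<W$ and there are at most $N(N-1)$ channels, a block has at most $1+2N^2(N-1)\le2N^3$ active indices.

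Let $E_b$ be the set of symbol sequences for which some agent guesses some $(m,S)$ with $m$ active and in block $b$. By causality and $T_S\le Dh$, membership in $E_b$ depends only on blocks $0,\dots,b+1$.

Draw the symbols independently and uniformly, and write $\mathbb P_b$ for probability conditional on blocks $0,\dots,b-1$. Step 2 gives
$$
\mathbb P_b(E_b)\le N2^N\frac BM\sum_{m\text{ in block }b}\mathbb P_b(m\text{ is active})\le\frac{2N^42^NB}{M}=\frac14. \tag{11}
$$

*Step 4: avoiding every $E_b$.* We fix the blocks in turn. After block $b$ is fixed, we require that $E_{b-1}$ is excluded and that $\mathbb P_{b+1}(E_b)<1/2$. Here $E_{-1}=\emptyset$.

Suppose the earlier blocks have been fixed in this way, and draw block $b$ at random. The first requirement fails with probability $\mathbb P_b(E_{b-1})<1/2$. By (11) and Markov's inequality, the second fails with probability at most $1/2$. Some choice of block $b$ therefore meets both. Induction yields a symbol sequence outside every $E_b$.

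*Step 5: the timetable.* Consider the run generated by this sequence. Since $J<\gamma$, all errors are at most $\gamma$ from some time $t_*=b_*Dh$ on. No pair with an active index is guessed, so
$$
\mathcal R_i(mh,mh+T_S)\not\subseteq S
$$
for all active $m\ge b_*D$, all $S\in\mathcal F$ and all $i\in S$.

Given $s\ge t_*$, put $m'=\lceil s/h\rceil$, and let $m$ be the largest active index with $m\le m'$. Then $m\ge b_*D$, and there is no event in $[mh,m'h)$. Every journey in $[mh,mh+T_S]$ thus lies in $[s,s+h+T_S]$. Discard the events before $t_*$ and shift time by $t_*$. The resulting timetable satisfies (9). ∎

**Theorem 2.** *Suppose that $\mathcal G$ is strongly connected and $(A,H)$ is detectable. There are $c,C>0$, depending only on $A,H_1,\dots,H_N$, such that*
$$
c\bigl(1+\Phi^*(\tau)\bigr)\le J^*(\tau)\le C\bigl(1+\Phi^*(\tau)\bigr)\qquad\text{for all }\tau>0.
$$
*In particular, no $\tau$-admissible protocol improves on the worst-case ultimate error of the periodic observer (7) by more than a factor independent of $\tau$.*

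*Proof.* The upper bound follows from Theorem 1.

For the lower bound, choose a vector $u$ with $\|u\|=1/\max\{1,\|A\|,\|H\|\}$. The constant trajectories $x\equiv\pm u$ are generated by the admissible disturbances $w=\mp Au$ and $v_j=\mp H_ju$. Both give zero outputs, so
$$
J^*(\tau)\ge\|u\|. \tag{12}
$$
By (6), $\Phi^*$ is bounded on bounded sets of $\tau$. It therefore suffices to prove $\Phi^*(\tau)\le C\gamma$ whenever $\gamma>J^*(\tau)$ and $\tau\ge\tau_0$. Here $\tau_0\ge4N$ is a constant depending only on the system and its sensors. If every $\mathcal U_{\{i\}}$ is zero, then $\Phi^*=0$. Two cases remain.

*Case 1: $\alpha=0$.* By (2), $G(T)\asymp T^d$ for $T\ge1$, where $d=\max_id_{\{i\}}$. Put $h=\tau/(4N)$, and suppose that $g_{\{i\}}(h)\ge K\gamma$ for some $i$. Apply Lemma 3 with $\mathcal F=\{\{i\}\}$ and $T_{\{i\}}=h$. The resulting timetable contradicts Lemma 1(ii). Hence $G(h)<K\gamma$, and
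$$
\Phi^*(\tau)\le G(W)\le CG(h)\le C\gamma.
$$

*Case 2: $\alpha>0$.* For every $S$ with $\alpha_S>0$, relation (2) gives
$$
g_S(T+2)\le C\bigl(g_S(T)-g_S(T-1)\bigr),\qquad T\ge1.
$$
Let $T_S$ be the least positive integer with $g_S(T_S)-g_S(T_S-1)\ge K\gamma$. Then
$$
g_S(T_S+1)\le C\gamma. \tag{13}
$$
This follows from minimality if $T_S\ge2$, and from (12) if $T_S=1$.

Apply Lemma 3 with $h=1$ and $\mathcal F=\{S:\alpha_S>0,\ T_S\le W\}$. Enlarge the resulting timetable by Lemma 1(i). Consider a window and an agent with $S=\mathcal R_i(s,t)\ne\mathcal V$. Then $t-s<W$.

If $\alpha_S>0$, then $t-s<T_S+1$, either by (9) or because $T_S>W$. So $g_S(t-s)\le C\gamma$ by (13). If $\alpha_S=0$, then $g_S(t-s)\le C\tau^n$. Consequently,
$$
\Phi^*(\tau)\le C\max\{\gamma,\tau^n\}.
$$
On the other hand, (2) and (6) give $\Phi^*(\tau)\ge ce^{\alpha\tau/(2N)}$. For large enough $\tau_0$, this exceeds $C\tau^n$ whenever $\tau\ge\tau_0$. Hence $\Phi^*(\tau)\le C\gamma$. ∎

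**Remark 1.** Theorem 2 resembles the classical fact that adaptive measurements do not help in worst-case linear recovery [23]. That argument uses perturbations that are invisible to whoever chooses the measurements. Here the senders see the perturbations and can change the schedule in response.

That silence carries information is known from [17, 18]. Lemma 2 bounds the amount independently of $\tau$. Step 2 of Lemma 3 is in the spirit of hat-guessing games [24], and Step 4 uses the method of conditional probabilities [25]. Testing only active indices is what keeps $K$ independent of $\tau$.

We can now determine the growth of $J^*$. Define
$$
\chi=\inf_\pi\ \sup_{i,\ s\le t}\alpha_{\mathcal R_i(s,t)}\,(t-s),\qquad
\kappa=\inf_\pi\ \sup\{t-s:[s,t]\text{ is not complete}\},
$$
where both infima are over $1$-timetables. The number $\kappa$ depends only on the graph and the architecture.

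**Theorem 3.** *Under the conditions of Theorem 2, the following hold for $\tau\ge1$.*

*(i) If $\alpha=0$, then $J^*(\tau)\asymp\tau^d$, where $d=\max_id_{\{i\}}$. Here $d=0$ exactly when every $(A,H_i)$ is detectable.*

*(ii) If $\alpha>0$, then $\alpha/(2N)\le\chi\le\alpha\kappa$ and*
$$
ce^{\chi\tau}\le J^*(\tau)\le C\tau^ne^{\chi\tau}.
$$
*If, in addition, the eigenvalues of $A$ with positive real part are semisimple, then $J^*(\tau)\asymp e^{\chi\tau}$.*

*(iii) If $\alpha_{\mathcal V\setminus\{j\}}=\alpha>0$ for every $j$, then $\chi=\alpha\kappa$.*

*Proof.* Part (i) follows from Theorem 2, (2) and (6).

For (ii), the lower bound on $\chi$ follows from Lemma 1(ii). The upper bound follows from $\alpha_S\le\alpha$ and $\alpha_{\mathcal V}=0$. Scaling time by $\tau$ maps the $1$-timetables onto the $\tau$-timetables. Since $1+g_S(T)\ge ce^{\alpha_ST}$, we obtain $1+\Phi^*(\tau)\ge ce^{\chi\tau}$.

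Conversely, take a $1$-timetable within $\varepsilon$ of the infimum defining $\chi$. Enlarge it by Lemma 1(i) and scale it by $\tau$. Only windows shorter than $W$ contribute to (5), and $g_S(T)\le C(1+T)^ne^{\alpha_ST}$. Thus $\Phi^*(\tau)\le C\tau^ne^{(\chi+\varepsilon)\tau}$. Let $\varepsilon\downarrow0$ and apply Theorem 2.

In the semisimple case, $g_S(T)\le Ce^{\alpha_ST}$ whenever $\alpha_S>0$. The other sets contribute at most $C\tau^n\le Ce^{\chi\tau}$. This removes the polynomial factor.

Under the hypothesis of (iii), $\alpha_S=\alpha$ for every nonempty proper subset $S$. The definitions then give $\chi=\alpha\kappa$. ∎

The hypothesis of (iii) holds for
$$
A=\alpha I_N,\qquad H_i=e_i^{\mathrm T},\qquad\alpha>0. \tag{14}
$$
Hence $\alpha\kappa$ is exactly the largest error exponent that a given network can have among systems with a given $\alpha$.

**Remark 2.** A fixed, known delay $\delta$ on every hop changes only the constants in Theorems 2 and 3, which may then depend on $\delta$. The lower bound persists because a receiver can postpone using a message.

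For the upper bound, insert a pause of length $2\delta$ after each event of $\pi_\tau$. This preserves periodicity and the MIET, and each message arrives before the next event. A window of length $W$ contains at most $N^2(2N+1)$ events. The windows that contribute to (5) are thus lengthened by an amount independent of $\tau$, and (3) applies.

## 4 Node-based Triggering

Write $\kappa_{\mathrm n}$ for the value of $\kappa$ in the node-based architecture. We will use the following counting fact for $1$-timetables:
$$
\text{if every window of length $T$ has at least $a$ events on $b$ given channels, then } T\ge a/b. \tag{15}
$$
Indeed, $[0,m(T+\varepsilon)]$ contains $m$ disjoint windows of length $T$, and at most $b(m(T+\varepsilon)+1)$ events on those channels. Let $m\to\infty$ and then $\varepsilon\downarrow0$.

**Theorem 4.** *Every strongly connected graph satisfies $1\le\kappa_{\mathrm n}\le3$. If some agent has arcs to and from all other agents, then $\kappa_{\mathrm n}=1$. If $\mathcal G$ is an undirected tree containing three paths of four edges that start at a common vertex and are otherwise disjoint, then $\kappa_{\mathrm n}=3$.*

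*Proof.* A complete window contains a broadcast of agent $1$, so (15) gives $\kappa_{\mathrm n}\ge1$.

Fix a root. Perform an inward sweep at every even time and an outward sweep at every odd time. A window of length $3$ contains an inward sweep followed by an outward sweep, so $\kappa_{\mathrm n}\le3$. If the root has arcs to and from all other agents, let the others broadcast at every integer time, followed by the root in the next round. This gives $\kappa_{\mathrm n}=1$.

Now let $\mathcal G$ be a tree as in the statement. Call the common vertex $o$ and the three paths *legs*. Suppose that all windows of some length $T<3$ are complete for a $1$-timetable. Every agent then broadcasts infinitely often. By renumbering rounds, which destroys no journey, we may assume that all events have distinct moments. Let $t_1<t_2<\cdots$ be the broadcast times of $o$, so that $t_{k+1}-t_k\ge1$.

*Step 1: inward and outward chains.* Fix a leg $o,a_1,a_2,a_3,a_4$. The inward chain $I_k$ consists of three events: the last broadcast of $a_1$ before the $k$th broadcast of $o$, the last broadcast of $a_2$ before that one, and the last broadcast of $a_3$ before that one. The outward chain $O_k$ is defined in the same way, with "first after" in place of "last before". We consider only indices large enough for all chains below to exist.

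Let $p_k$ and $q_k$ be the times of the broadcasts of $a_3$ in $I_k$ and $O_k$, respectively. Both sequences are nondecreasing. The chain $I_k$ lies in $[p_k,t_k]$, and $O_k$ lies in $[t_k,q_k]$.

For distinct legs $X$ and $Y$, indicated by superscripts,
$$
q_{k+1}^Y-p_k^X\le T. \tag{16}
$$
To prove this, let $s>p_k^X$. There is a journey from $a_3^X$ to $a_4^Y$ in $[s,s+T]$. Since $\mathcal G$ is a tree, it contains broadcasts of $a_3^X,a_2^X,a_1^X,o,a_1^Y,a_2^Y,a_3^Y$ in this order. If this broadcast of $o$ is its $l$th, then $p_l^X\ge s$ and $q_l^Y\le s+T$. The first inequality forces $l\ge k+1$. Letting $s\downarrow p_k^X$ proves (16).

It follows that on every leg
$$
t_{k+1}-p_k<3,\qquad q_{k+1}-t_k<3. \tag{17}
$$
These inequalities imply
$$
p_k<p_{k+2},\qquad q_k<q_{k+2}. \tag{18}
$$
Otherwise we would have $p_{k+2}\le t_k\le t_{k+3}-3$ or $q_k\ge t_{k+2}\ge t_{k-1}+3$, contrary to (17).

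*Step 2: four chains need three time units.* On any one leg,
$$
p_k<p_l\ \text{ and }\ q_k<q_m\quad\Longrightarrow\quad\max\{t_l,q_m\}-p_k\ge3. \tag{19}
$$
Indeed, two inward chains that share an event also share their broadcast of $a_3$. So $I_k$ and $I_l$ are disjoint, and likewise $O_k$ and $O_m$. The chain $I_k$ precedes both outward chains.

An inward and an outward chain visit the agents in opposite orders, so they share at most one event. Hence $I_l$ meets $O_k\cup O_m$ at no more than two of the agents $a_1,a_2,a_3$. At a remaining agent, the four chains have four distinct broadcasts. They all lie in $[p_k,\max\{t_l,q_m\}]$, which proves (19).

*Step 3: no two consecutive indices are short.* Call $k$ *short* for a leg if $q_{k+1}-p_k<3$. By (19) with $l=m=k+1$, a short index satisfies $p_k=p_{k+1}$ or $q_k=q_{k+1}$. Suppose $k$ and $k+1$ are both short. By (18), one of the following holds.

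- $p_k=p_{k+1}$ and $q_{k+1}=q_{k+2}$. Then (18) and (19), with $l=m=k+2$, give $3\le q_{k+2}-p_k=q_{k+1}-p_k$. This contradicts the shortness of $k$.
- $q_k=q_{k+1}$ and $p_{k+1}=p_{k+2}$. Then (18) gives $p_{k+1}<p_{k+3}$ and $q_{k+1}<q_{k+2}$. By (19), $\max\{t_{k+3},q_{k+2}\}-p_{k+1}\ge3$. But $q_{k+2}-p_{k+1}<3$ because $k+1$ is short, and $t_{k+3}-p_{k+1}=t_{k+3}-p_{k+2}<3$ by (17).

Thus, for each leg, at least one of any two consecutive indices is not short. There are three legs, so some index $k$ fails to be short for two legs $X$ and $Y$. Then
$$
(q_{k+1}^Y-p_k^X)+(q_{k+1}^X-p_k^Y)\ge6>2T,
$$
which contradicts (16). Hence $\kappa_{\mathrm n}=3$. ∎

## 5 Edge-based Triggering

Write $\kappa_{\mathrm e}$ for the value of $\kappa$ in the edge-based architecture.

**Theorem 5.** *(i) If $\mathcal G$ is undirected and connected, with strength $\sigma$, then*
$$
\frac1\sigma\le\kappa_{\mathrm e}\le\frac1{\lfloor\sigma\rfloor}.
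$$
*In particular, $\kappa_{\mathrm e}=1/\sigma$ when $\sigma$ is an integer, and $\kappa_{\mathrm e}=1$ on every tree.*

*(ii) If $\mathcal G$ is strongly connected, and $\nu$ is the largest number of arc-disjoint strongly connected spanning subgraphs of $\mathcal G$, then*
$$
\frac1{\nu+1}\le\kappa_{\mathrm e}\le\frac3\nu.
$$

*(iii) Suppose that $\mathcal G$ is strongly connected, $(A,H_o)$ is detectable for some agent $o$, $H_j=0$ for all $j\ne o$, and $\alpha>0$. Then the edge-based exponent is $\chi=\alpha/\lambda_o$, where $\lambda_o$ is the least number of arcs entering a nonempty set not containing $o$.*

*Proof.* (i) By [19, 20], there are $k=\lfloor\sigma\rfloor\ge1$ edge-disjoint spanning trees. At time $m/k$, use tree number $m\bmod k$ for an inward sweep followed by an outward sweep with the same root. The two sweeps use opposite arcs, so this is a $1$-timetable. Every window of length $1/k$ is complete.

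For the lower bound, fix a partition $\mathcal P$ with $p\ge2$ parts and a complete window. List the events on arcs between different parts in order, breaking ties arbitrarily. Give each part a token, and let each listed event copy all tokens of the sending part to the receiving part. Since the window is complete, every part ends with all tokens.

Consider the first event after which some part holds all tokens. By then, each of the other $p-1$ parts has sent at least once. None of them holds all tokens yet, so each must receive later. The window therefore contains at least $2(p-1)$ listed events. This count is the one-way gossip bound of Harary and Schwenk [26].

There are $2e(\mathcal P)$ channels between different parts. By (15), $\kappa_{\mathrm e}\ge(p-1)/e(\mathcal P)$. Maximizing over $\mathcal P$ gives $\kappa_{\mathrm e}\ge1/\sigma$.

(ii) Fix a root and $\nu$ subgraphs as in the statement. At time $m/\nu$, use subgraph number $m\bmod\nu$ for an inward sweep if $m$ is even and for an outward sweep if $m$ is odd. This is a $1$-timetable, and every window of length $3/\nu$ is complete.

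If $\kappa_{\mathrm e}<1/(\nu+1)$, some $1$-timetable has $\nu+1$ disjoint complete windows inside $[0,1)$. The arcs used in each window form a strongly connected spanning subgraph, and no arc is used twice. This contradicts the definition of $\nu$.

(iii) Here $\alpha_S=\alpha$ if $o\notin S$, and $\alpha_S=0$ otherwise. By [21], there are $\lambda_o$ arc-disjoint spanning trees directed away from $o$. Sweeping them in turn at the times $m/\lambda_o$ gives $\chi\le\alpha/\lambda_o$.

Conversely, take a nonempty set that does not contain $o$ and is entered by exactly $\lambda_o$ arcs. If $T>\chi/\alpha$, some $1$-timetable has a journey from $o$ into this set in every window of length $T$. By (15), $T\ge1/\lambda_o$. ∎

**Remark 3.** A recent preprint [27, Corollary 1.4] shows that every $3k$-arc-strong directed graph has $k$ arc-disjoint strongly connected spanning subgraphs. Given that result, a graph of arc-connectivity $\lambda\ge1$ has $\nu\ge\max\{1,\lfloor\lambda/3\rfloor\}\ge\lambda/5$. Part (ii), together with (15) applied to a minimum cut, then yields $1/\lambda\le\kappa_{\mathrm e}\le15/\lambda$. None of our theorems depends on [27].

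**Remark 4.** The timetables in Theorems 4 and 5(i) admit a simple observer whose messages lie in $\mathbb R^n$, as in [1]. During an inward sweep at time $\theta$, each agent adds $z_j^{\mathcal V}(\theta)$ to the messages of its children and passes on the sum. The root obtains the centralized estimate $z^{\mathcal V}(\theta)$, and the next outward sweep distributes it. Each agent then uses $\hat x_i(t)=e^{A(t-\theta)}z^{\mathcal V}(\theta)$ until it receives the next one.

Let $J_{\mathrm c}$ be the worst-case ultimate error of the centralized observer. The variation of constants formula gives
$$
J\le J_{\mathrm c}\max_{0\le r\le\Delta}\|e^{Ar}\|+\int_0^\Delta\|e^{Ar}\|\,dr.
$$
Here $\Delta=3\tau$ for node-based triggering, and $\Delta=\tau/\lfloor\sigma\rfloor$ for edge-based triggering on an undirected graph.

## 6 Examples

The following orders are obtained from the theorems and hold for $\tau\ge1$.

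*Example 1 (Three-inertia system).* For the system used in [1, 5], all eigenvalues lie on the imaginary axis. The only nontrivial Jordan block is the rigid-body mode, which has size two. Agents that measure a difference of angles cannot detect it. With disturbances as in (1), Theorem 3(i) gives $J^*(\tau)\asymp\tau^2$ in both architectures and on every strongly connected graph.

*Example 2 (Comparison of the architectures).* Consider system (14). Trees have strength $1$. For even $N$, the complete graph is the edge-disjoint union of $N/2$ spanning paths, so its strength is $N/2$. Theorems 3–5 give the following orders of $J^*(\tau)$.

| Undirected graph | Node-based | Edge-based |
|---|---|---|
| Star | $e^{\alpha\tau}$ | $e^{\alpha\tau}$ |
| Three paths of four edges joined at one end ($N=13$) | $e^{3\alpha\tau}$ | $e^{\alpha\tau}$ |
| Complete graph, $N$ even | $e^{\alpha\tau}$ | $e^{2\alpha\tau/N}$ |

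On the 13-node tree, the supremum of the MIETs compatible with a large error bound $E$ is $\alpha^{-1}\ln E+O(1)$ for edge-based triggering. For node-based triggering it is $(3\alpha)^{-1}\ln E+O(1)$.

The advantage does not come only from sending more messages. An edge-based observer with MIET $2\tau$ sends on average at most 12 messages per interval of length $\tau$, and achieves order $e^{2\alpha\tau}$. A node-based protocol with MIET $\tau$ is allowed 13 broadcasts in the same time, yet cannot improve on order $e^{3\alpha\tau}$.

## 7 Conclusion

For jointly detectable LTI systems on strongly connected networks, with bounded disturbances on all components, we have determined the least worst-case ultimate error at a prescribed MIET up to factors independent of the MIET. The lower bound covers all deterministic causal protocols, and a periodic linear observer matches it. When some locally undetectable mode is exponentially unstable, event-triggering cannot improve on the error exponent of periodic timetables, whereas the choice between node-based and edge-based communication can change it.

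The constant $K$ in the lower bound has size $nN^{O(N)}$. The results therefore leave room for large constant-factor gains from event-triggering, and for savings on disturbances that are not worst-case. The matching observer is designed centrally, uses a common clock and sends unquantized messages. The best constant in Theorem 2 and the exact value of $\kappa_{\mathrm e}$ for graphs of noninteger strength remain open.
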